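# The price of choosing the kernel from the data in tail index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study kernel estimators of the tail index based on an i.i.d. sample from a Pareto-type distribution. The kernels are bounded, are supported on $[0,1]$ and may change sign. A kernel $K$ is judged by its oracle error $R_n(K)$, the best balance between its maximal bias up to the bandwidth and a stochastic term containing the usual factor $\sqrt{\log\log n}$. We construct one estimator, with no tuning parameter, whose error is at most $CN(K)R_n(K)$ with probability tending to one, for every Pareto-type distribution and every kernel. Here $N(K)=\int_0^1|K(u)|u^{-1/2}du$ and $C$ is an absolute constant. No second order condition is assumed. The factor $N(K)$ has the best possible order, even for a fixed distribution and a fixed kernel. The bound holds simultaneously for all kernels bounded by $\log\log\log n$, and no range of larger order is possible uniformly in the distribution. If a bound $A$ on $N(K)$ is prescribed, the optimal factor is of order $A$ for $16\le A\le n^{1/4-\varepsilon}$. If none is prescribed, then for distributions of bounded scale an oracle error $n^{-\alpha}$, $1/4\le\alpha<1/2$, gives the minimax error $n^{1/2-2\alpha}$ up to iterated logarithms, while for $\alpha<1/4$ uniform consistency is impossible.

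**Keywords** Pareto-type distributions · Tail index · Kernel-type estimators · Data-dependent kernel · Oracle inequality · Minimax lower bound

**AMS Subject Classification** 62G32 · 62G05 · 62C20

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent observations from a distribution function $F$ of Pareto type, so that for some $\tau>0$,

$$\lim_{y\to\infty}\frac{1-F(xy)}{1-F(y)}=x^{-1/\tau},\qquad x>0. \tag{$F.\tau$}$$

The problem is to estimate $\tau$, the reciprocal of the tail index. Put $X_i=\log(Y_i\vee1)$, with order statistics $X_{i:n}$ and $X_{0:n}=0$. Write $S(x)=\mathbb P\{X_1>x\}$, and let $S_n$ be its empirical version. Apart from a normalizing Riemann sum, the kernel estimator of Csörgő et al. (1985) is

$$\phi_{n,h}(K)=\sum_{j=1}^n\frac{j}{nh}K\Big(\frac j{nh}\Big)(X_{n-j+1:n}-X_{n-j:n})=\int_0^\infty\frac{S_n(x)}hK\Big(\frac{S_n(x)}h\Big)dx. \tag{1}$$

The kernel $H(u)=\mathbf I\{0\le u\le1\}$ and the bandwidth $h=k/n$ give the estimator of Hill (1975).

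To use Eq. 1 one must choose a bandwidth and a kernel. Much is known about the first choice. Dony and Mason (2010) proved consistency uniformly in $h$, which covers data-dependent bandwidths. For $K=H$, Hall and Welsh (1985) and Drees and Kaufmann (1998) estimated the best bandwidth under second order conditions. Oracle inequalities for the same kernel were obtained by Grama and Spokoiny (2008), Boucheron and Thomas (2015) and Lederer et al. (2025). Carpentier and Kim (2015) showed that adapting to an unknown order of the bias costs a factor $\log\log n$ in sample size.

Less is known about the second choice, although a kernel that changes sign can improve the rate of convergence itself. The optimal kernel of Csörgő et al. (1985) depends on a second order parameter which, as Dony and Mason (2010) point out, is hard to estimate and is usually replaced by a conventional value. The bias corrections of Feuerverger and Hall (1999), Beirlant et al. (1999) and Caeiro et al. (2005) assume that the leading bias has a given parametric form, as do the confidence sets of Zhou (2026).

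We ask how closely an estimator can follow the best kernel and the best bandwidth when no model for the bias is assumed. By a *kernel* we mean any function $K$ such that

(K.i) $K$ is bounded, Borel measurable and vanishes outside $[0,1]$,

(K.ii) $\int_0^1K(u)\,du=1$.

Its size is measured by

$$N(K)=\int_0^1|K(u)|u^{-1/2}du,\qquad 1\le\|K\|_1\le N(K)\le2\|K\|_\infty .$$

Let $\phi_h(K)$ be the integral in Eq. 1 with $S$ in place of $S_n$, and set

$$\sigma=\sup_{v>0}\phi_v(H),\qquad \ell_n=\sqrt{\log\log n},\qquad L_n=\log\log\log n .$$

By Karamata's theorem $\phi_v(H)\to\tau$ as $v\to0$, so $\tau\le\sigma<\infty$. The *oracle error* of $K$ is

$$R_n(K)=\inf_{0<h\le1}\Big\{B(K,h)+\frac{\sigma N(K)\ell_n}{\sqrt{nh}}\Big\},\qquad B(K,h)=\sup_{0<v\le h}|\phi_v(K)-\tau|. \tag{2}$$

The supremum denies credit to a kernel whose bias merely happens to vanish at one bandwidth. For fixed $F$ and $K$, the second term is a constant multiple of $\ell_n$ times the familiar asymptotic standard deviation $\tau\|K\|_2/\sqrt{nh}$.

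Our estimators have to estimate $\sigma$. We therefore let $\mathcal F_n$ be the class of Pareto-type distributions with $\sup_{v\ge n^{-1/3}}\phi_v(H)\ge\sigma/2$. These classes increase with $n$, and every Pareto-type distribution belongs to $\mathcal F_n$ for all large $n$. Throughout, $C$ and $c$ denote positive absolute constants. The principal result of the paper is the following.

**Theorem 1** *There are estimators $\tilde\tau_n$, depending only on the sample, such that with probability tending to one, uniformly in $F\in\mathcal F_n$,*

$$|\tilde\tau_n-\tau|\le C\,N(K)\,R_n(K) \tag{3}$$

*for all kernels $K$ with $\|K\|_\infty\le L_n$. In particular, for every fixed $F$ satisfying $(F.\tau)$ and every fixed kernel $K$, Eq. 3 holds with probability tending to one.*

Much larger kernels can be admitted if a bound on their size is given to the estimator. For $2\le A\le\infty$ put $R_{n,A}=\inf\{R_n(K):N(K)\le A\}$.

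**Theorem 2** *There are estimators $\hat\tau_{n,A}$, depending only on the sample and on $A$, such that with probability tending to one, uniformly in $F\in\mathcal F_n$ and $2\le A\le\infty$,*

$$|\hat\tau_{n,A}-\tau|\le C\min\Big\{A,\ \frac{\sqrt n\,R_{n,A}}{\sigma\ell_n}\Big\}R_{n,A}. \tag{4}$$

Both estimators have the form of Eq. 1, with kernel and bandwidth computed from the data. The first applies Eq. 1 to half of the sample.

The matching lower bounds hold for arbitrary estimators, and already on a small class. For a measurable $g:(0,1]\to[1,2]$ having a limit at $0$, let $F_g$ be the law of $\exp\int_U^1g(t)\,dt/t$, where $U$ is uniform on $(0,1)$. Call the class of these laws $\mathcal G$. Each $F_g$ satisfies $(F.\tau)$ with $\tau=g(0+)$, and

$$\phi_v(K)=\int_0^1K(u)g(uv)\,du,\qquad 0<v\le1. \tag{5}$$

Hence $1\le\sigma\le2$ on $\mathcal G$, and $\mathcal G\subset\mathcal F_n$ for every $n$.

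**Theorem 3** *Let $t_n=t_n(Y_1,\dots,Y_n)$ be any sequence of estimators.*

*(a) For each $16\le A<\infty$ there are $F\in\mathcal G$ and a kernel $K$ with $2\|K\|_\infty\le A$, neither depending on $n$, such that*

$$\limsup_{n\to\infty}\mathbb P\{|t_n-\tau|\ge cA\,R_n(K)\}\ge9/10 .$$

*(b) Let $\varepsilon>0$. For $n\ge n_0(\varepsilon)$ and $16\le A\le n^{1/4-\varepsilon}$ there are $F\in\mathcal G$, a kernel $K$ with $2\|K\|_\infty\le A$ and a bandwidth $h$ such that $B(K,h)=0$ and*

$$\mathbb P\big\{|t_n-\tau|\ge cA^2\sigma\ell_n/\sqrt{nh}\big\}\ge9/10 .$$

*(c) Let $A_n/L_n\to\infty$ and $D>0$. For all large $n$ there are $F\in\mathcal G$ and a kernel $K$ with $\|K\|_\infty\le A_n$ such that*

$$\mathbb P\{|t_n-\tau|>D\,N(K)R_n(K)\}\ge1/3 .$$

By (a), the factor $N(K)$ in Eq. 3 cannot be replaced by a non-decreasing function of $N(K)$ of smaller order. By (c), the range $\|K\|_\infty\le L_n$ in Theorem 1 has the largest possible order. By (b), the factor $A$ in Eq. 4 has the optimal order for $16\le A\le n^{1/4-\varepsilon}$. Since the bias in (b) is zero, it also follows that the optimal factor in this range has order $A\ell_n$ when $\ell_n$ is deleted from Eq. 2.

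The particular norm $N$ is not essential. We have $N(K)\le C_p\|K\|_p$ for $p>2$, and the proofs of the lower bounds control the size of a kernel only through $\|K\|_\infty$. The same orders therefore result for each $\|\cdot\|_p$, $2<p\le\infty$. The theorems concern orders of magnitude as $n\to\infty$. We have not optimized the constants, and we do not address computation.

Our estimators search for a kernel whose plot against the bandwidth is flat to within its noise. This formalizes the way Hill plots are read (see Drees et al. 2000), and for a single kernel it is a version of the method of Lepski (1990). We compare two kernels by applying each to the other, an idea due to Goldenshluger and Lepski (2008). They treat finitely parametrized families of kernels in Gaussian white noise, with a threshold that depends on the size of the family.

The closest work in spirit is the structure-blind filtering of Juditsky and Nemirovski (2009), Harchaoui et al. (2015) and Ostrovsky et al. (2016). There a signal in Gaussian noise is recovered at a point by imitating an unknown time-invariant filter of normalized size $\varrho$. Those papers place the price of adaptation between $\varrho\sqrt{\log n}$ and $\varrho^3\sqrt{\log n}$, with an improvement to $\varrho^2\sqrt{\log n}$ under a further structural assumption. In the present problem the upper and lower bounds agree.

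Our lower bounds combine two known ideas. One is the use of Fano's inequality across many scales, from Carpentier and Kim (2015). The other is that estimating a second order exponent squares the variance inflation due to bias correction; see Feuerverger and Hall (1999) and Zhou (2026).

Section 2 gives two applications. Section 3 contains an inequality that is uniform in both bandwidth and kernel. The estimators are constructed and analyzed in Section 4, and the lower bounds are proved in Section 5.

## 2 Application to bias reduction

Since $R_n(H)\to0$ under $(F.\tau)$, the estimator $\tilde\tau_n$ is consistent for every Pareto-type distribution. It also inherits any bias reduction that a fixed kernel can achieve, and that kernel need only be exhibited in the proof.

To illustrate this, let $q(t)=\inf\{x\ge0:S(x)\le t\}$ and suppose that, as $t\to0$,

$$q(t)=\tau\log(1/t)+c_0+\sum_{i=1}^kt^{\rho_i}(\log t)^{m_i}p_i(\log t)+O(t^r).$$

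Here $r,\rho_i>0$, the $m_i\ge0$ are integers, and the $p_i$ are bounded measurable periodic functions. None of these quantities is known. Let $T(u)=2(1-u)$ on $[0,1]$ be the triangular kernel. By Fubini's theorem,

$$\phi_v(T)=2\int_0^1(1-2u)q(uv)\,du .$$

Choose $0<w<1$ so that $\log(1/w)$ is a period of $p_i$. Replacing a kernel $K$ by $\{w^{-1}K(\cdot/w)-w^{\rho_i}K\}/(1-w^{\rho_i})$ has the effect of replacing $q$ in the last display by $\{q(w\,\cdot)-w^{\rho_i}q\}/(1-w^{\rho_i})$. These operations commute. They change $\tau\log(1/t)$ only by a constant and preserve the order of the remainder, and $m_i+1$ applications remove the $i$th term. Starting from $T$, we reach a kernel with $B(K,h)=O(h^r)$. Theorem 1 then gives

$$\tilde\tau_n-\tau=O_{\mathbb P}\big((\log\log n/n)^{r/(2r+1)}\big),$$

which is the adaptive rate of Carpentier and Kim (2015) for $k=0$.

The second application shows where bias reduction ends. Suppose we know only that some kernel, of any size, has a small oracle error. For $0<\alpha<1/2$ put

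$$\mathcal F_{n,\alpha}=\{F\in\mathcal F_n:\ 1\le\sigma\le2,\ R_{n,\infty}\le n^{-\alpha}\}.$$

**Corollary 1** *Let $1/4\le\alpha<1/2$. Then*

$$|\hat\tau_{n,\infty}-\tau|\le Cn^{1/2-2\alpha}/\ell_n$$

*with probability tending to one, uniformly on $\mathcal F_{n,\alpha}$. For all large $n$, every estimator $t_n$ satisfies*

$$\sup_{F\in\mathcal F_{n,\alpha}}\mathbb P\{|t_n-\tau|\ge cn^{1/2-2\alpha}/\ell_n^2\}\ge1/3 .$$

*If $0<\alpha<1/4$, no sequence of estimators is uniformly consistent on $\mathcal F_{n,\alpha}$.*

The upper bound is Eq. 4 with $A=\infty$. The other two assertions are proved at the end of Section 5.

## 3 A uniform in bandwidth and kernel inequality

Neither $F$ nor $K$ is assumed to be continuous, so we first smooth the plot, in the spirit of Resnick and Stărică (1997). For $0<v\le1$ put $a(v)=\phi_v(T)$ and $\hat a(v)=\phi_{n,v}(T)$. Both functions are bounded and continuous, and $0\le a\le2\sigma$. For a kernel $K$ let

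$$a_K(v)=\int_0^1K(u)a(uv)\,du,\qquad\hat a_K(v)=\int_0^1K(u)\hat a(uv)\,du .$$

Write $(K*T)(u)=\int_0^1K(w)T(u/w)\,dw/w$ for multiplicative convolution. By Fubini's theorem $\hat a_K(v)=\phi_{n,v}(K*T)$, so $\hat a_K(v)$ has the form of Eq. 1. (A logarithmic singularity of $K*T$ at $0$ does no harm there.) Since $K*T=T*K$, we also have $a_K(v)=\int_0^1T(u)\phi_{uv}(K)\,du$. Thus smoothing does not increase the bias:

$$|a_K(v)-\tau|\le B(K,h),\qquad0<v\le h. \tag{6}$$

We need one fact about the empirical distribution function $G_n$ of $n$ independent uniform $(0,1)$ variables.

**Theorem 4** (Eicker 1979; Jaeschke 1979) *As $n\to\infty$,*

$$\frac1{\sqrt{2\log\log n}}\ \sup_{0<t<1}\frac{\sqrt n\,|G_n(t)-t|}{\sqrt{t(1-t)}}\xrightarrow{\ \mathbb P\ }1 .$$

Define

$$\hat\sigma=\sup_{v\ge n^{-1/2}}\phi_{n,v}(H),\qquad\lambda=48\,\hat\sigma\ell_n,\qquad s(K,v)=\frac{\lambda N(K)}{\sqrt{nv}}.$$

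The next result is stated on $\mathcal F_{3n}$ so that it can later be applied to half of the sample.

**Proposition 1** *With probability tending to one, uniformly in $F\in\mathcal F_{3n}$, we have*

$$16\,\sigma\ell_n\le\lambda\le96\,\sigma\ell_n \tag{7}$$

*and, for all kernels $K$ and all $0<v\le1$,*

$$|\hat a_K(v)-a_K(v)|\le s(K,v). \tag{8}$$

*Proof* Let $M(t)=\int_{\{S\le t\}}S\,dx$, so that $M(t)=t\phi_t(H)\le\sigma t$ for all $t>0$. For $0<p<1$ and $w>0$, Fubini's theorem gives

$$\int_{\{S\le w\}}S^p\,dx=w^{p-1}M(w)+(1-p)\int_0^wt^{p-2}M(t)\,dt\le\frac{\sigma w^p}p. \tag{9}$$

Put $d=2\ell_n/\sqrt n$. By Theorem 4 and the quantile transformation, the event

$$|S_n(x)-S(x)|\le d\sqrt{S(x)}\quad\text{for all }x\ge0$$

has probability tending to one, uniformly in $F$. We work on this event. On it, $|\sqrt{S_n}-\sqrt S|\le d$.

To prove Eq. 7, let $\epsilon=dn^{1/4}$, which tends to $0$. Take $v\ge n^{-1/2}$ and $w=(1+\epsilon)^2v$. Since $d\le\epsilon\sqrt v$, we have $\{S\le v\}\subset\{S_n\le w\}$ and $\{S_n\le v\}\subset\{S\le w\}$. If $M_n$ is the empirical version of $M$, then Eq. 9 yields

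$$M_n(v)\le M(w)+2\sigma d\sqrt w,\qquad M_n(w)\ge M(v)-2\sigma d\sqrt v .$$

For $n\ge9$ we have $(3n)^{-1/3}\ge n^{-1/2}$. It follows that $(\frac12-o(1))\sigma\le\hat\sigma\le(1+o(1))\sigma$ uniformly on $\mathcal F_{3n}$, which gives Eq. 7 for large $n$.

Next write $\psi_v(t)=t(1-t/v)_+$, so that

$$a(v)=\frac2v\int_0^\infty\psi_v(S)\,dx,\qquad\hat a(v)=\frac2v\int_0^\infty\psi_v(S_n)\,dx .$$

The function $\psi_v$ is Lipschitz with constant $1$. If $v\ge d^2$, both integrands vanish where $S>4v$. By Eq. 9,

$$|\hat a(v)-a(v)|\le\frac{2d}v\int_{\{S\le4v\}}\sqrt S\,dx\le\frac{8\sigma d}{\sqrt v}.$$

If $v<d^2$, then $\psi_v(S_n)=0$ unless $S\le4d^2$, in which case $S_n\le3d\sqrt S$. Using $\psi_v(t)\le2\sqrt{vt}/(3\sqrt3)$ and Eq. 9, we get

$$0\le\hat a(v)\le\frac{4\sqrt d}{3\sqrt v}\int_{\{S\le4d^2\}}S^{1/4}dx\le\frac{16\sqrt2}3\,\frac{\sigma d}{\sqrt v}\le\frac{8\sigma d}{\sqrt v}.$$

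In this case also $0\le a(v)\le2\sigma\le2\sigma d/\sqrt v$. Hence, for all $0<v\le1$,

$$|\hat a(v)-a(v)|\le8\sigma d/\sqrt v\le\lambda/\sqrt{nv}.$$

Replacing $v$ by $uv$ and integrating against $|K(u)|$ gives Eq. 8. □

At a single bandwidth the factor $\ell_n$ is not needed.

**Proposition 2** *Under $(F.\tau)$, for all $n\ge1$ and $0<v\le1$,*

$$\mathbb E|\hat a(v)-a(v)|\le8\sigma/\sqrt{nv}.$$

*Proof* Where $S\le2v$, we use $\mathbb E|\psi_v(S_n)-\psi_v(S)|\le\mathbb E|S_n-S|\le\sqrt{S/n}$. Where $S>2v$, we have $\psi_v(S)=0$ and

$$\mathbb E\psi_v(S_n)\le\frac v4\,\mathbb P\{|S_n-S|>S/2\}\le\frac v{2\sqrt{nS}}.$$

By Fubini's theorem, $\int_{\{S>w\}}S^{-1/2}dx\le\frac32\int_w^\infty t^{-5/2}M(t)\,dt\le3\sigma/\sqrt w$. With Eq. 9, this bounds the expectation by $(4\sqrt2+3/\sqrt2)\sigma/\sqrt{nv}$. □

## 4 Proofs of Theorems 1 and 2

Call a pair $(K,h)$ *flat at level $\theta$* if

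$$|\hat a_K(v)-\theta|\le2s(K,v)\quad\text{for all }0<v\le h, \tag{10}$$

and *flat* if it is flat at some level. Flatness is a measurable property of the data, since it says that a continuously indexed family of closed intervals has a common point. For indexed pairs we abbreviate $N_i=N(K_i)$ and $s_i=s(K_i,h_i)$.

**Lemma 1** *If $(K_i,h_i)$ is flat at level $\theta_i$, $i=1,2$, then*

$$|\theta_1-\theta_2|\le\frac{4\lambda N_1N_2}{\sqrt{n(h_1\wedge h_2)}}=4\max\{N_1s_2,\,N_2s_1\}.$$

*Proof* Let $h=h_1\wedge h_2$. Evaluating $\iint K_1(u)K_2(w)\hat a(uwh)\,du\,dw$ in both orders and using (K.ii), we obtain

$$\theta_1-\theta_2=\int_0^1K_1(u)\{\hat a_{K_2}(uh)-\theta_2\}du-\int_0^1K_2(u)\{\hat a_{K_1}(uh)-\theta_1\}du .$$

By Eq. 10, each integral is at most $2\lambda N_1N_2/\sqrt{nh}$ in absolute value. □

To make the selection measurable we restrict it to a countable set. Let $\mathcal Q$ consist of the pairs $(K,h)$ in which $K$ is a step kernel with rational values and break points, and $h$ is *dyadic*, meaning $h=2^{-i}$ for an integer $i\ge0$. Fix an enumeration of $\mathcal Q$.

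**Lemma 2** *Suppose that Eqs. 7 and 8 hold. For every kernel $K$ and $0<h\le1$ there is a pair $(K',h')\in\mathcal Q$ with*

$$N(K')\le2N(K),\qquad\|K'\|_\infty\le2\|K\|_\infty,\qquad s(K',h')\le5\{B(K,h)+s(K,h)\}$$

*and*

$$|a_{K'}(v)-\tau|\le s(K',h'),\qquad0<v\le h'. \tag{11}$$

*This pair is flat at level $\tau$.*

*Proof* Average $K$ over the cells of a fine dyadic partition, and perturb the averages to rationals with the same sum. By Lebesgue's differentiation theorem and dominated convergence, this gives step kernels $K'$ with $\|K'\|_\infty\le2\|K\|_\infty$ and $N(K-K')$ arbitrarily small. Moreover $|a_{K'}-a_K|\le2\sigma N(K-K')$. In view of Eq. 6, we can arrange that $N(K')\le2N(K)$ and

$$r:=\sup_{v\le h}|a_{K'}(v)-\tau|+s(K',h)\le B(K,h)+3s(K,h).$$

Let $h'$ be the largest dyadic number with $s(K',h')\ge r$. Then $h'\le h$, so Eq. 11 holds. By maximality $s(K',h')\le\sqrt2\,r$; if $h'=1$, this follows instead from $h=1$. Flatness at level $\tau$ follows from Eqs. 8 and 11. □

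We begin with the simpler of the two theorems.

*Proof of Theorem 2* Consider the flat pairs in $\mathcal Q$ with $N(K)\le2A$. Let $(\hat K,\hat h)$ be the first of them for which $s(K,h)$ is at most twice its infimum over these pairs, and define

$$\hat\tau_{n,A}=\hat a_{\hat K}(\hat h).$$

If $\lambda=0$ or there is no such pair, set $\hat\tau_{n,A}=0$.

Assume Eqs. 7 and 8. Let $N(K)\le A$ and $0<h\le1$, and take $(K',h')$ from Lemma 2. Write $s'=s(K',h')$ and $\hat s=s(\hat K,\hat h)$. The pair $(K',h')$ takes part in the selection, so $\hat s\le2s'$. Put $\Lambda=\min\{2A,\sqrt n\,s'/\lambda\}$. Bandwidths do not exceed $1$, so $1\le N(K')\le\Lambda$ and $N(\hat K)\le2\Lambda$. If $(\hat K,\hat h)$ is flat at level $\hat\theta$, then Eq. 10 and Lemma 1 give

$$|\hat\tau_{n,A}-\tau|\le2\hat s+|\hat\theta-\tau|\le4s'+8\Lambda s'\le12\Lambda s'.$$

By Lemma 2 and Eq. 7, $s'\le480\{B(K,h)+\sigma N(K)\ell_n/\sqrt{nh}\}$ and $\lambda\ge16\sigma\ell_n$. Taking the infimum over $(K,h)$ gives Eq. 4. □

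Lemma 1 alone does not yield Theorem 1, because its bound contains the size of the selected kernel, which may far exceed $N(K)$. We remove this dependence with a second test. The first half of the sample identifies a few bandwidths near which a large kernel could mislead us. There the second half checks flatness more precisely than is possible at all bandwidths at once.

*Proof of Theorem 1* Let $m=\lfloor n/2\rfloor$, $\ell=\ell_n$ and $L=L_n$. Then $\ell=e^{L/2}$, so every power of $L$ is negligible compared with every positive power of $\ell$. We take $n$ larger than a suitable absolute constant.

In this proof $\hat a_K$, $\lambda$, $s(K,v)=\lambda N(K)/\sqrt{mv}$ and flatness refer to the sample $Y_1,\dots,Y_m$. Since $\mathcal F_n\subset\mathcal F_{3m}$, Proposition 1 applies to that sample. On its event we have Eq. 8, the conclusion of Lemma 2, and $\sigma\ell\le\lambda\le96\sigma\ell$. The plots computed from $Y_{m+1},\dots,Y_{2m}$ are denoted by $\tilde a$ and $\tilde a_K$.

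*Step 1: the estimator.* Let $\mathcal Q_n$ be the set of pairs in $\mathcal Q$ with $\|K\|_\infty\le2L$. These satisfy $N(K)\le4L$. For integers $1\le j\le4L+1$ put

$$z_j=\inf\{s(K,h):(K,h)\in\mathcal Q_n\text{ is flat and }N(K)\le j\},$$

where $\inf\emptyset=\infty$. Let $\mathcal H$ be the set of dyadic $h$ for which

$$z_j/j\le\lambda/\sqrt{mh}\le Lz_j$$

holds for at least one such $j$. Define

$$V=\bigcup_{h\in\mathcal H}[\ell^{-2}h,\,h],\qquad\epsilon(v)=\frac{\ell^{-1/2}\lambda}{\sqrt{mv}}.$$

Call $(K,h)\in\mathcal Q_n$ *accepted at level $\theta$* if it is flat at level $\theta$ and

$$|\tilde a_K(v)-\theta|\le s(K,h)+\epsilon(v)\quad\text{for all }v\in V\cap(0,h].$$

Among the pairs accepted at some level, let $(\hat K,\hat h)$ be the first for which $N(K)s(K,h)$ is at most twice its infimum over these pairs. Put $\tilde\tau_n=\hat a_{\hat K}(\hat h)$. If $\lambda=0$ or no pair is accepted, put $\tilde\tau_n=0$.

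*Step 2: the noise on $V$.* Condition on a first half-sample lying in the event of Proposition 1. Each $j$ contributes at most $1+2\log_2(jL)$ points to $\mathcal H$. Thus $\mathcal H$ has at most $L^2$ elements, and $V$ contains at most $2L^3$ dyadic numbers. Put

$$Z(v)=\sqrt{m/v}\int_0^v|\tilde a(w)-a(w)|\,dw .$$

Proposition 2 gives $\mathbb EZ(v)\le16\sigma$. For each $v\in V$ there is a dyadic $v'\in V$ with $v\le v'<2v$, and then $Z(v)\le\sqrt2\,Z(v')$. The two halves are independent, so the conditional expectation of $\sup_VZ$ is at most $46\sigma L^3$.

By Markov's inequality, $\sup_VZ\le\sigma\ell^{1/2}/(2L)$ except with conditional probability at most $92L^4\ell^{-1/2}$, which tends to $0$. Since $|\tilde a_K(v)-a_K(v)|\le\|K\|_\infty Z(v)/\sqrt{mv}$, we may assume from now on that

$$|\tilde a_K(v)-a_K(v)|\le\epsilon(v)\quad\text{whenever }v\in V\text{ and }\|K\|_\infty\le2L. \tag{12}$$

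By Eqs. 8 and 12, a pair $(K,h)$ accepted at level $\theta$ satisfies both

$$|a_K(v)-\theta|\le3s(K,v),\qquad v\in(0,h], \tag{13}$$

and

$$|a_K(v)-\theta|\le s(K,h)+2\epsilon(v),\qquad v\in V\cap(0,h]. \tag{14}$$

*Step 3: comparison of accepted pairs.* We claim that if $(K_i,h_i)$ is accepted at level $\theta_i$, $i=1,2$, then

$$|\theta_1-\theta_2|\le34(N_1s_1+N_2s_2). \tag{15}$$

By symmetry assume $h_1\le h_2$. Lemma 1 gives $|\theta_1-\theta_2|\le4N_2s_1$, which suffices if $N_2\le N_1$. So let $N_1<N_2$, and put $j=\lceil N_1\rceil\le2N_1$. Note that $z_j\le s_1$.

Suppose first that $s_1>Lz_j$. Then some pair $(K_0,h_0)$, flat at a level $\theta_0$, has $N_0\le2N_1$ and $s_0<s_1/L$. Two applications of Lemma 1, with $N_2\le4L$, give

$$|\theta_1-\theta_0|\le8N_1s_1,\qquad|\theta_2-\theta_0|\le\max\{8N_2s_2,\,16s_1\}.$$

This proves Eq. 15 in the first case.

Now suppose that $s_1\le Lz_j$. Then $\lambda/\sqrt{mh_1}=s_1/N_1$ lies between $z_j/j$ and $Lz_j$, so $h_1\in\mathcal H$. Let $e_i(u)=a_{K_i}(uh_1)-\theta_i$. For $\ell^{-2}\le u\le1$, Eq. 14 gives

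$$|e_i(u)|\le s_i+2\ell^{-1/2}s_1u^{-1/2}.$$

For $u<\ell^{-2}$, Eq. 13 gives $|e_i(u)|\le12Ls_1u^{-1/2}$, and there $u^{1/4}\le\ell^{-1/2}$. Hence, for all $0<u\le1$,

$$|e_i(u)|\le s_i+12L\ell^{-1/2}s_1u^{-3/4}. \tag{16}$$

We average the two kernels over a long logarithmic window. Let

$$W(u)=\frac4{Lu}\,\mathbf I\{e^{-L/4}<u\le1\},\qquad W_i=K_i*W .$$

Then $W$ is a probability density and $\int W_i=1$. For $0<w\le1$,

$$\|w^{-1}W(\cdot/w)-W\|_1\le\frac8L\log\frac1w\le\frac8L\,w^{-1/2}.$$

By (K.ii), $W_i-W=\int_0^1K_i(w)\{w^{-1}W(\cdot/w)-W\}\,dw$. Consequently

$$\|W_i\|_1\le1+8N_i/L\le33. \tag{17}$$

This is the step that limits the size of the kernels to the order $L_n$. We also have

$$\int_0^1|W_i(u)|u^{-3/4}du\le\int_0^1W(u)u^{-3/4}du\int_0^1|K_i(u)|u^{-3/4}du\le8L\ell^{3/8}. \tag{18}$$

The integral $\iiint W(t)K_1(u)K_2(w)a(tuwh_1)\,dt\,du\,dw$ is symmetric in $K_1$ and $K_2$. As in Lemma 1, it follows that

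$$\theta_1-\theta_2=\int_0^1W_1(u)e_2(u)\,du-\int_0^1W_2(u)e_1(u)\,du .$$

Combining Eqs. 16–18, we get

$$|\theta_1-\theta_2|\le33(s_1+s_2)+192L^2\ell^{-1/8}s_1\le34(s_1+s_2).$$

Since $N_i\ge1$, Eq. 15 follows in the second case as well.

*Step 4: conclusion.* Let $\|K\|_\infty\le L$ and $0<h\le1$. The pair $(K',h')$ of Lemma 2 belongs to $\mathcal Q_n$, and by Eqs. 11 and 12 it is accepted at level $\tau$. Therefore $N(\hat K)s(\hat K,\hat h)\le2N(K')s(K',h')$. If $(\hat K,\hat h)$ is accepted at level $\hat\theta$, then Eqs. 10 and 15 give

$$|\tilde\tau_n-\tau|\le2s(\hat K,\hat h)+|\hat\theta-\tau|\le106\,N(K')s(K',h')\le CN(K)\Big\{B(K,h)+\frac{\sigma N(K)\ell}{\sqrt{nh}}\Big\}.$$

Taking the infimum over $h$ proves Eq. 3. □

## 5 Proofs of Theorem 3 and Corollary 1

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. We use two standard facts; see Chapter 2 of Tsybakov (2009).

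The first is Pinsker's inequality, which bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. It implies that if $n\,\mathrm{KL}(F_1,F_0)\le1/40$, and $\tau_0,\tau_1$ are the corresponding indices, then every estimator satisfies

$$\max_{i=0,1}\mathbb P_{F_i}\{|t_n-\tau_i|\ge|\tau_1-\tau_0|/2\}\ge1/3. \tag{19}$$

The second is Fano's inequality. For probability measures $P_0,\dots,P_J$ and disjoint events $E_1,\dots,E_J$, $J\ge2$,

$$\min_{1\le j\le J}P_j(E_j)\le\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log J}. \tag{20}$$

**Lemma 3** *Let $F_g,F_{g_0}\in\mathcal G$, and suppose that $g_0$ is locally absolutely continuous with $|tg_0'(t)|\le1$ almost everywhere. Then $\mathrm{KL}(F_g,F_{g_0})\le9\|g-g_0\|_2^2$.*

*Proof* Put $q(t)=\int_t^1g(u)\,du/u$, define $q_0$ likewise, and let $t'$ solve $q_0(t')=q(t)$. At the point $q(t)$, the hazard rates of $X_1$ under the two laws are $1/g(t)$ and $1/g_0(t')$. Expressing the densities through their hazard rates gives

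$$\mathrm{KL}(F_g,F_{g_0})=\int_0^1\chi\Big(\frac{g(t)}{g_0(t')}\Big)dt,\qquad\chi(z)=z-1-\log z .$$

Since $\chi(z)\le(z-1)^2$ for $z\ge1/2$, this is at most $\int_0^1\{g(t)-g_0(t')\}^2dt$. Furthermore, because $g_0\ge1$,

$$|g_0(t')-g_0(t)|\le|\log(t'/t)|\le|q_0(t')-q_0(t)|=\Big|\int_t^1\{g(u)-g_0(u)\}\frac{du}u\Big|.$$

By Hardy's inequality the last function has $L_2$ norm at most $2\|g-g_0\|_2$. The triangle inequality completes the proof. □

For $0<\beta\le1$ define the kernel

$$K_\beta(u)=1+(1+2/\beta)(1-2u),\qquad0\le u\le1 .$$

It satisfies $\int_0^1K_\beta(u)u^\beta du=0$ and $\|K_\beta\|_\infty\le4/\beta$.

Given $A\ge16$, put $\rho=8/A$. Call $g:(0,1]\to[1,2]$ *regular* if it meets the condition on $g_0$ in Lemma 3 and

$$g(t)=\tau+\gamma t^\beta,\qquad0<t\le h_0,$$

for some $\gamma>0$, $0<h_0\le1$ and $\rho\le\beta<2\rho$. By Eq. 5, under $F_g$ we then have

$$B(K_\beta,h_0)=0,\qquad N(K_\beta)\le2\|K_\beta\|_\infty\le A. \tag{21}$$

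The next lemma moves $\tau$ while keeping the value and the slope of $g$ at a given point.

**Lemma 4** *Let $g$ be regular, $0<h\le h_0$ and $b=\gamma h^\beta$. Let $0<\delta\le b/2$, and assume that $\beta':=\beta b/(b-\delta)<2\rho$. Define $\tilde g=g$ on $(h,1]$ and*

$$\tilde g(t)=\tau+\delta+(b-\delta)(t/h)^{\beta'},\qquad0<t\le h .$$

*Then $\tilde g$ is regular, with index $\tau+\delta$ and exponent $\beta'$ on $(0,h]$. Moreover*

$$0\le\tilde g-g\le\delta,\qquad\mathrm{KL}(F_{\tilde g},F_g)\le216\,\beta^4\delta^2h .$$

*Proof* The function $\tilde g$ is continuous. On $(0,h]$ it lies between $\tau$ and $g(h)$, and $|t\tilde g'(t)|\le b\beta\le1$. So it is regular.

For $y\ge0$ let $f(y)=(\tilde g-g)(he^{-y})$. Then $f(0)=0$, $f(\infty)=\delta$ and

$$0\le f'(y)=b\beta(e^{-\beta y}-e^{-\beta'y})\le b\beta(\beta'-\beta)y\le2\delta\beta^2y .$$

Thus $0\le f(y)\le\delta\min\{1,\beta^2y^2\}$, and

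$$\|\tilde g-g\|_2^2\le\delta^2\beta^4h\int_0^\infty y^4e^{-y}dy=24\,\delta^2\beta^4h .$$

Now apply Lemma 3. □

Throughout the remaining proofs, $\eta=1/100$.

*Proof of Theorem 3(b)* We start from an arbitrary regular $g$, since this generality is needed for part (a). Put

$$J=\lfloor\sqrt{\log n}\rfloor,\qquad h_j=4^{-j}h_0,\qquad\delta_j=\frac{\eta\,\ell_n}{\beta^2\sqrt{nh_j}},\qquad1\le j\le J .$$

Since $\beta\le1$ and $8^J=n^{o(1)}$,

$$\max_{j\le J}\frac{\delta_j}{\gamma h_j^\beta}\le\frac{\eta\,\ell_n8^J}{\gamma\beta^2h_0^{3/2}\sqrt n}\longrightarrow0. \tag{22}$$

For large $n$, Lemma 4 therefore applies to each $(h_j,\delta_j)$. Call the resulting functions $g_j$ and their exponents $\beta_j$. By Eq. 22, $\|g_j-g\|_\infty\to0$ and $\beta_j\to\beta$, uniformly in $j$.

The divergence of the $n$-sample from $F_{g_j}$ with respect to that from $F_g$ is at most $216\eta^2\ell_n^2$, whereas $\log J\sim\ell_n^2/2$. The events

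$$E_j=\{|t_n-\tau-\delta_j|<\delta_j/3\}$$

are disjoint, because $\delta_{j+1}=2\delta_j$. By Eq. 20, for large $n$ there is a $j$ such that $E_j$ has probability at most $1/10$ under $F_{g_j}$. Since $\beta<16/A$, we conclude with $c_1=\eta/768$ that

$$\mathbb P_{F_{g_j}}\Big\{|t_n-g_j(0+)|\ge\frac{c_1A^2\ell_n}{\sqrt{nh_j}}\Big\}\ge\frac9{10}. \tag{23}$$

Under $F_{g_j}$, the pair $(K_{\beta_j},h_j)$ satisfies Eq. 21, and $\sigma\le2$.

Finally take $g(t)=1+t^\rho$ and $h_0=1$. For this choice the convergence in Eq. 22 is uniform in $16\le A\le n^{1/4-\varepsilon}$. Part (b) follows. □

*Proof of Theorem 3(a)* Fix $A$, and let $g^{(0)}(t)=1+t^\rho$, $K^{(0)}=K_\rho$ and $n_0=1$. For $k\ge1$, apply the preceding construction to $g^{(k-1)}$ with a sample size $n_k\ge2n_{k-1}$. It produces a regular $g^{(k)}$, a kernel $K^{(k)}$ and a bandwidth $h^{(k)}$ satisfying Eqs. 21 and 23. We take $n_k$ so large that

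$$\|g^{(k)}-g^{(k-1)}\|_\infty+\|K^{(k)}-K^{(k-1)}\|_\infty\le1/(2n_{k-1}).$$

The uniform limits $g$ and $K$ then exist, and

$$\|g-g^{(k)}\|_\infty+\|K-K^{(k)}\|_\infty\le1/n_k .$$

Thus $F=F_g$ belongs to $\mathcal G$, and $K$ is a kernel with $2\|K\|_\infty\le A$. The index $\tau$ of $F$ satisfies $|\tau-g^{(k)}(0+)|\le1/n_k$.

By Eqs. 5 and 21, under $F$ we have $B(K,h^{(k)})\le(A+3)/n_k$. So for large $k$,

$$R_{n_k}(K)\le3A\ell_{n_k}/\sqrt{n_kh^{(k)}}.$$

Lemma 3 gives $n_k\mathrm{KL}(F,F_{g^{(k)}})\le9/n_k$, so the total variation distance between the two samples of size $n_k$ tends to $0$. It now follows from Eq. 23 that

$$\mathbb P_F\{|t_{n_k}-\tau|\ge(c_1/6)A\,R_{n_k}(K)\}\ge9/10-o(1).$$

This proves part (a). □

*Proof of Theorem 3(c)* We may assume that $A_n\le L_n^2$. Put $\beta=4/A_n$, so that $\beta L_n\to0$ and $\|K_\beta\|_\infty\le A_n$. Let $h_0=n^{-1/2}$ and $\Delta=\eta n^{-1/4}/\beta$, and define

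$$g_0(t)=1+\Delta(t/h_0)^\beta,\qquad g_1(t)=g_0(t\vee h_0).$$

Since $\Delta n^{\beta/2}\to0$, both laws belong to $\mathcal G$ for large $n$, and Lemma 3 applies. Their indices are $1$ and $1+\Delta$. We have $0\le g_1-g_0\le\Delta\beta\log(h_0/t)$ on $(0,h_0]$, and $g_1=g_0$ elsewhere. Hence

$$n\,\mathrm{KL}(F_{g_1},F_{g_0})\le18\,nh_0\Delta^2\beta^2=18\eta^2<1/40 .$$

By Eq. 19, under one of the two laws $|t_n-\tau|\ge\Delta/2$ with probability at least $1/3$.

Under $F_{g_0}$ we have $B(K_\beta,1)=0$, and therefore

$$N(K_\beta)R_n(K_\beta)\le8A_n^2\ell_n/\sqrt n=o(\Delta).$$

Under $F_{g_1}$ we use the Hill kernel with $h=\ell_n^2h_0=e^{L_n}h_0$. Then

$$R_n(H)\le\Delta(e^{\beta L_n}-1)+4\beta\Delta/\eta=o(\Delta).$$

In either case there is a kernel with $\|K\|_\infty\le A_n$ and $DN(K)R_n(K)<\Delta/2$ for large $n$. □

*Proof of Corollary 1* Let $16\le A\le n^{1/4}$ and $\rho=8/A$. Apply Lemma 4 to $g(t)=1+t^\rho$ with $h=1$ and

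$$\delta=\frac{\eta}{\rho^2\sqrt n}=\frac{\eta A^2}{64\sqrt n}<\frac12 .$$

The indices of the two laws differ by $\delta$, and $n\,\mathrm{KL}(F_{\tilde g},F_g)\le216\eta^2<1/40$. By Eq. 21, both laws satisfy $R_{n,\infty}\le2A\ell_n/\sqrt n$.

If $1/4\le\alpha<1/2$, take $A=n^{1/2-\alpha}/(2\ell_n)$. For large $n$ both laws lie in $\mathcal F_{n,\alpha}$, and $\delta=\eta n^{1/2-2\alpha}/(256\ell_n^2)$. If $\alpha<1/4$, take $A=n^{1/4}$. Again both laws lie in $\mathcal F_{n,\alpha}$ for large $n$, and now $\delta=\eta/64$ does not tend to $0$. In both cases Eq. 19 gives the assertion. □

## References

Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G.: Tail index estimation and an exponential regression model. Extremes **2**, 177–200 (1999)

Boucheron, S., Thomas, M.: Tail index estimation, concentration and adaptivity. Electron. J. Stat. **9**, 2751–2792 (2015)

Caeiro, F., Gomes, M.I., Pestana, D.: Direct reduction of bias of the classical Hill estimator. Revstat **3**, 113–136 (2005)

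Carpentier, A., Kim, A.K.H.: Adaptive and minimax optimal estimation of the tail coefficient. Stat. Sin. **25**, 1133–1144 (2015)

Csörgő, S., Deheuvels, P., Mason, D.M.: Kernel estimates of the tail index of a distribution. Ann. Stat. **13**, 1050–1077 (1985)

Dony, J., Mason, D.M.: Uniform in bandwidth consistency of kernel estimators of the tail index. Extremes **13**, 353–371 (2010)

Drees, H., de Haan, L., Resnick, S.: How to make a Hill plot. Ann. Stat. **28**, 254–274 (2000)

Drees, H., Kaufmann, E.: Selecting the optimal sample fraction in univariate extreme value estimation. Stoch. Process. Appl. **75**, 149–172 (1998)

Eicker, F.: The asymptotic distribution of the suprema of the standardized empirical processes. Ann. Stat. **7**, 116–138 (1979)

Feuerverger, A., Hall, P.: Estimating a tail exponent by modelling departure from a Pareto distribution. Ann. Stat. **27**, 760–781 (1999)

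Goldenshluger, A., Lepski, O.: Universal pointwise selection rule in multivariate function estimation. Bernoulli **14**, 1150–1190 (2008)

Grama, I., Spokoiny, V.: Statistics of extremes by oracle estimation. Ann. Stat. **36**, 1619–1648 (2008)

Hall, P., Welsh, A.H.: Adaptive estimates of parameters of regular variation. Ann. Stat. **13**, 331–341 (1985)

Harchaoui, Z., Juditsky, A., Nemirovski, A., Ostrovsky, D.: Adaptive recovery of signals by convex optimization. In: Proceedings of the 28th Conference on Learning Theory, pp. 929–955 (2015)

Hill, B.M.: A simple general approach to inference about the tail of a distribution. Ann. Stat. **3**, 1163–1174 (1975)

Jaeschke, D.: The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. Ann. Stat. **7**, 108–115 (1979)

Juditsky, A., Nemirovski, A.: Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. Appl. Comput. Harmon. Anal. **27**, 157–179 (2009)

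Lederer, J., Sabourin, A., Taheri, M.: Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371 (2025)

Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

Ostrovsky, D., Harchaoui, Z., Juditsky, A., Nemirovski, A.: Structure-blind signal recovery. arXiv:1607.05712 (2016)

Resnick, S., Stărică, C.: Smoothing the Hill estimator. Adv. Appl. Probab. **29**, 271–293 (1997)

Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

Zhou, Z.: Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077 (2026)
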